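# Nearly Tight Bounds on Preselected Paths for Utility Max-Min Fairness with a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Utility max-min fair allocation benefits from choosing the routing together with the rates. In practice, however, paths (tunnels) are often installed before the utility functions are known. We ask how many tunnels are needed to keep the benefit in a directed network with $M$ links and a fixed number $n\ge2$ of commodities. We show that $O(M\epsilon^{-(n-1)/2})$ tunnels keep the minimum utility within a factor $1+\epsilon$ of the optimum for all concave utilities. Our main result is that this bound is tight in the worst case up to a factor $O(\log^{(n+1)/2}(1/\epsilon))$, for all small $\epsilon$ and all $M\ge18n\log_2(1/\epsilon)$, even for acyclic networks and linear utilities. With exponentially large capacities, exact optimality can require $2^{\Omega(M)}$ tunnels for two commodities in a directed network, and for seven in an undirected one.**

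## I. Introduction

Utility max-min fairness [4] shares bandwidth according to the performance that each flow derives from it. Chou and Lin [5] studied the version in which the routing is also a variable and each flow may be split over any paths. Their experiments showed a large gain in minimum utility over fixed shortest paths.

An operator may hope to obtain this gain without choosing new paths whenever the utilities change. One would install a set of tunnels once, and afterwards adjust only the rates on them. For any one list of utility functions, $M+n$ tunnels carry the optimal allocation, where $M$ is the number of links and $n$ the number of commodities. For a single commodity, the paths of one maximum flow serve every utility function. It is therefore natural to expect that a few commodities need only a modest number of tunnels.

We show that this expectation already fails for two commodities, and we determine the worst-case trade-off between tunnels and accuracy up to logarithmic factors. Throughout, $n$ is fixed, and hidden constants may depend on it. Our contributions are as follows.

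First, we show that $O(M\epsilon^{-(n-1)/2})$ tunnels preserve the optimal minimum utility within a factor $1+\epsilon$ for all concave utilities. This follows from a classical method for approximating convex bodies.

Second, for small $\epsilon$ and $M\ge18n\log_2(1/\epsilon)$, we construct directed acyclic networks that need

$$\Omega\!\left(\frac{M\,\epsilon^{-(n-1)/2}}{\log^{(n+1)/2}(1/\epsilon)}\right)$$

tunnels, even for linear utilities. Thus neither the dependence on $M$ nor the exponent of $\epsilon$ can be improved.

Finally, we show that exact optimality can need $2^{\Omega(M)}$ tunnels for two commodities in a directed network, or seven in an undirected one. These examples use capacities of $O(M)$ bits. We also derive a consequence for the statistical traffic engineering application of [5].

Section II discusses earlier work, and Section III fixes the model. Section IV defines the tunnel selection problem. Section V proves the bounds, Section VI gives the application, and Section VII concludes.

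## II. Related Work

Utility max-min fairness is due to Cao and Zegura [4]. Joint routing and allocation was treated by Allalouf and Shavitt [1] for weights and by Chou and Lin [5] for general utilities. Traffic engineering systems such as [9], [13] instead allocate rates on preselected tunnels.

Selecting paths before the demands are known is called *semi-oblivious routing*. Lemma 1 below shows that our problem is equivalent to finding a $(1+\epsilon)$-competitive one, so the closest results come from that area. In undirected networks with $N$ nodes, oblivious routing already achieves ratio $O(\log N)$ [14]. Hajiaghayi, Kleinberg and Leighton [8] showed that polynomially many paths cannot beat $\Omega(\log N/\log\log N)$, and they also gave lower bounds for directed networks. Zuzic, Haeupler and Roeyskoe [18] obtained polylogarithmic ratios with few paths per pair, together with a nearly tight trade-off for very sparse path systems. These lower bounds use a number of commodities that grows with the network. We know of no earlier superpolynomial lower bound for a fixed number of commodities, and of no earlier determination of the exponent of $\epsilon$.

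It is known that few commodities can have a complicated feasible region. Directed two-commodity flow encodes linear programming [11], [6]. Undirected networks with six terminals can have regions with arbitrarily many facets [12], and parametric minimum-cost flow can have exponentially many breakpoints [17]. A complicated region does not by itself force many tunnels, because different points can be routed on the same paths. We must force each of many paths separately, with a quantified loss when it is missing.

We borrow several ideas. The upper bound uses the net argument of Dudley [7] and of Bronshtein and Ivanov [3]. The lower bound implements repeated folding in a network. Folding was used to approximate the disk by Ben-Tal and Nemirovski [2] and, with the weights $4^{-j}$ that we also use, the parabola by Yarotsky [16]. Our passage to undirected networks adapts the idea, used by Vygen [15], of saturating an acyclic network to enforce directions.

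## III. Background

### A. Multi-Path Routing

A network has $M$ links $\ell$ with capacities $c(\ell)>0$. Links are directed unless stated otherwise. In an undirected network, both directions share the capacity. There are $n$ commodities $C_0,\dots,C_{n-1}$. A *tunnel* of $C_i$ is a simple path from its source $s_i$ to its sink $t_i$. We assume that every commodity has at least one.

A *flow* assigns nonnegative amounts to tunnels without overloading any link. Its *allocation* is the vector $r$, where $r_i$ is the total amount on the tunnels of $C_i$. Let $P$ be the set of all allocations. For a set $T$ of tunnels, let $P_T$ be the set of allocations of flows that use only $T$. Both sets are polytopes. They are *down-closed*: lowering a rate to any nonnegative value preserves membership.

For weights $d\in\mathbb R^n_{\ge0}$, write

$$h(d)=\max_{r\in P}d\cdot r,\qquad h_T(d)=\max_{r\in P_T}d\cdot r .$$

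### B. Utility Functions

Each commodity has a continuous, strictly increasing utility $\phi_i$ with values in $[0,1]$. Its domain is an interval $[0,U]$ containing all rates under consideration. The optimal multi-path utility max-min allocation [5] lexicographically maximizes the sorted utility vector over $P$. Its minimum utility is therefore

$$\mu=\max_{r\in P}\min_i\phi_i(r_i).$$

We define $\mu_T$ in the same way over $P_T$.

## IV. Tunnel Selection

### A. Motivation

With many commodities, it is easy to force many tunnels. Take $k$ consecutive stages, each offering a choice between two unit links. One long commodity crosses all stages, and each of the $2k$ links has a short commodity confined to it. Now give rate 1 to the long commodity and to one short commodity per stage. Only one path remains for the long commodity, so all $2^k$ of its paths must be installed.

Here each binary choice is controlled by its own commodities. With two commodities and linear utilities, the only control is the ratio of two slopes. The network itself must then extract $k$ bits from one number. To match the upper bound, it must also do so economically: each further bit should cost only a factor of about four in accuracy.

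### B. Definitions

***Definition 1 (Adequate tunnel set):*** For $\epsilon\ge0$, a set $T$ is *$\epsilon$-adequate* if $\mu_T\ge\mu/(1+\epsilon)$ for every choice of concave utility functions.

The set $T$ may depend on the network, the capacities, the commodities and $\epsilon$. The flow on $T$ is chosen after the utilities are known.

*Lemma 1:* The following are equivalent.

- (a) $T$ is $\epsilon$-adequate.
- (b) $\mu_T\ge\mu/(1+\epsilon)$ for all linear utilities.
- (c) $P\subseteq(1+\epsilon)P_T$.
- (d) $h_T(d)\ge h(d)/(1+\epsilon)$ for all $d\ge0$.

*Proof:* Clearly (a) implies (b). Assume (b), and let $r\in P$ have positive coordinates. Take $\phi_i(x)=\kappa x/r_i$ with $\kappa>0$ small. Then $\mu\ge\kappa$, so some point of $P_T$ dominates $r/(1+\epsilon)$. Hence $r\in(1+\epsilon)P_T$. Such points $r$ are dense in $P$, which gives (c).

A nonnegative concave function satisfies $\phi(x/(1+\epsilon))\ge\phi(x)/(1+\epsilon)$, so (c) implies (a).

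Clearly (c) implies (d). Conversely, a nonnegative point outside $(1+\epsilon)P_T$ is strictly separated from it by some vector $d$. By down-closedness, the negative entries of $d$ can be replaced by zero. Thus (d) implies (c). ∎

In particular, $T$ is $0$-adequate exactly when it carries the whole optimal allocation for every choice of utilities.

## V. Bounds on the Number of Tunnels

### A. Upper Bound

*Theorem 1:* For fixed $n$ and $0<\epsilon\le1$, every directed or undirected network has an $\epsilon$-adequate set of $O(M\epsilon^{-(n-1)/2})$ tunnels.

*Proof:* Condition (c) is invariant under rescaling coordinates, so assume that the maximum of each $r_i$ over $P$ is 1. Then $P\subseteq[0,1]^n$, and $P$ contains the standard basis vectors. Hence $h(d)\ge1/\sqrt n$ for every Euclidean unit vector $d\ge0$.

Let $\eta^2=\epsilon/\sqrt n$. On the sphere of radius $\sqrt n+1$ about the origin, choose an $\eta$-net with $O(\eta^{-(n-1)})$ points. For each net point, take the nearest point $v$ of $P$. Routing $v$ is a linear system with $n$ equations and $M$ capacity constraints, so a basic solution uses at most $M+n$ tunnels. Let $T$ contain these tunnels for all net points. Then $T$ has the claimed size.

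Fix a unit vector $d\ge0$, and let $r\in P$ attain $h(d)$. The ray from $r$ in direction $d$ meets the sphere at a point $u=r+td$ with $t\ge1$. Let $u'$ be a net point within distance $\eta$ of $u$, and let $v$ be its nearest point in $P$. Since $(u'-v)\cdot(r-v)\le0$,

$$t\,d\cdot(r-v)=(u-r)\cdot(r-v)\le(u-u')\cdot(r-v)-\|r-v\|^2\le\eta^2/4 .$$

Therefore $h_T(d)\ge d\cdot v\ge(1-\epsilon/4)h(d)\ge h(d)/(1+\epsilon)$. The separation argument of Lemma 1 gives (c). ∎

### B. Forcing a Tunnel

Suppose that links have prices $y(\ell)\ge0$ and commodities have weights $d_i\ge0$. The *excess* of a tunnel of $C_i$ is its total price minus $d_i$.

*Lemma 2:* Let $p$ be a tunnel through a link $E$ of capacity 1, and let $0<\gamma\le y(E)$. Suppose that:

1. every tunnel has nonnegative excess;
2. every tunnel through $E$ other than $p$ has excess at least $\gamma$;
3. some flow uses only tunnels of zero excess and fills every link of positive price.

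Then $h(d)=\sum_\ell c(\ell)y(\ell)$, and $h_T(d)\le h(d)-\gamma$ whenever $p\notin T$.

*Proof:* Every flow $f$ with allocation $r$ satisfies

$$\sum_\ell c(\ell)y(\ell)-d\cdot r=\sum_\ell y(\ell)\big(c(\ell)-\mathrm{load}(\ell)\big)+\sum_{p'}f(p')\,\mathrm{excess}(p').$$

All terms on the right are nonnegative, and they vanish for the flow in condition 3. This gives the value of $h(d)$. If $f(p)=0$ and $E$ has load $\lambda$, the right side is at least $\gamma(1-\lambda)+\gamma\lambda=\gamma$. ∎

### C. The Network

Fix $n\ge2$ and $k\ge3$. The network $G(n,k)$ has $n-1$ *blocks* of $k$ *stages* each. The $m=(n-1)k$ stages are indexed by $(i,j)$, with $1\le i\le n-1$ and $1\le j\le k$, and are ordered lexicographically. Put

$$w_j=4^{k-j+1}-1\qquad(1\le j\le k+1).$$

The $2n$ terminals are distinct. There are two kinds of links, *gates* and *wires*. Each gate has two endpoints of its own. Each stage has seven gates $X,A,A',B,B',F_A,F_B$, and there are two global gates $Z$ and $E$. Table I gives their capacities, along with the prices used in Section V-D. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

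**TABLE I. Gates of stage $(i,j)$, where $x=x_{i,j}$, and the global gates.**

| Gate | Capacity | Price |
|---|---|---|
| $X,\ A,\ A'$ | $2w_j$ each | $1+x$ |
| $B$ | $2w_j$ | $1-x$ |
| $B'$ | $3w_j$ | $1-x$ |
| $F_A$ | $1$ | $2x^-$ |
| $F_B$ | $1$ | $2x^+$ |
| $Z$ | $m$ | $1-a$ |
| $E$ | $1$ | $2$ |

A wire $e\to e'$ joins the head of gate $e$ to the tail of gate $e'$. A terminal may take the place of either gate. The wires are as follows.

- **W1.** In each stage, $s_0$ is wired to each of $X,A,A'$. Each of these is wired to each of $B,B'$. Both $B$ and $B'$ are wired to $t_0$.
- **W2.** In each stage, there are wires $s_1\to A\to A'\to F_A\to Z$ and $s_1\to B\to B'\to F_B\to Z$. There is also one wire $Z\to t_1$.
- **W3.** For $j<k$, the gates $A'$ and $B'$ of stage $(i,j)$ are wired to the gate $X$ of stage $(i,j+1)$, which is wired to $t_1$.
- **W4.** In stage $(i,1)$, there are wires $s_i\to A$ and $A'\to t_i$. For $i=1$, the first is already present.
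- **W5.** The source $s_0$ is wired to both $F$-gates of the first of the $m$ stages. Both $F$-gates of each stage are wired to both $F$-gates of the next stage, or to $E$ if the stage is the last. There is also one wire $E\to t_0$.

Each wire has capacity equal to the total capacity of the gates. Since every tunnel contains a gate, wires never constrain a flow.

The network is acyclic: list the stages in order, list each stage's gates as $X,A,A',B,B',F_A,F_B$, and end with $Z,E$. No link enters a source or leaves a sink. Counting at most 33 links per stage gives at most $33m+2(n-1)+6\le36m$ links in total.

A *long tunnel* is a tunnel of $C_0$ whose gates are one $F$-gate from each stage, followed by $E$. These are the tunnels we will force.

### D. Prices and Flows

Choose parameters $\xi_1,\dots,\xi_{n-1}\in[1/2,1]$, and define

$$a=\frac1{1+2\xi_1},\qquad x_{i,1}=a\xi_i,\qquad x_{i,j+1}=2|x_{i,j}|-a. \tag{1}$$

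Then $1/3\le a\le1/2$, and $|x_{i,j}|\le a$ by induction. Set

$$d_0=2,\qquad d_i=2+2x_{i,1}\quad(i\ge1). \tag{2}$$

Since $2a\xi_1=1-a$, we have $d_1=3-a$. Gates are priced as in Table I, and wires have price zero. The network and its capacities do not depend on $\xi$.

Suppose that $\gamma=\min_{i,j}|x_{i,j}|$ is positive. Then each stage has exactly one $F$-gate of price zero. Let $p(\xi)$ be the long tunnel through these gates. It records the signs of all the $x_{i,j}$.

*Lemma 3:* If $\gamma>0$, the conditions of Lemma 2 hold for $p(\xi)$, $E$ and $\gamma$. Moreover, $h(d)\le16(n-1)4^k$.

*Proof:* Note that $\gamma\le1/2<y(E)$.

**Step 1: No tunnel has negative excess.**

A tunnel of $C_i$ with $i\ge2$ contains $A$ and $A'$ of stage $(i,1)$. Its price is at least $2+2x_{i,1}=d_i$.

The last gate of a tunnel of $C_0$ is $E$, or else $B$ or $B'$ of some stage. In the first case, its price is at least 2. In the second case, the first of that stage's gates $B,B'$ on the tunnel is entered from $X$, $A$ or $A'$ of the same stage. The price is then at least $(1+x)+(1-x)=2$.

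A tunnel of $C_1$ starts with $A$ or $B$ of some stage. Consider its maximal initial run of gates among $A,A',B,B'$ of that stage. To reach $t_1$, the run must end at $A'$ or $B'$. If it ends at $A'$, it is exactly $A,A'$, with price $2+2x\ge2-2x^-$. If it ends at $B'$, it has at least two gates, with price at least $(1-x)+(1-|x|)=2-2x^+$. There are three ways to continue.

- The tunnel goes directly to $t_1$. Then the run is $A,A'$ in stage $(1,1)$, and its price is $d_1$.
- It goes to the next $X$, whose price is $1+2|x|-a$ by (1). The total is at least $3-a$.
- It goes from $A'$ to $F_A$, or from $B'$ to $F_B$. The price so far is then at least 2. From an $F$-gate, $t_1$ can be reached only through $Z$, so the total is at least $3-a$.

**Step 2: Other tunnels through $E$ have excess at least $\gamma$.**

Such a tunnel belongs to $C_0$, and $E$ alone has price $d_0$. If its first $F$-gate is entered from $s_0$, it is a long tunnel. Unless it equals $p(\xi)$, it uses an $F$-gate of price $2|x_{i,j}|\ge\gamma$. Otherwise, its first $F$-gate is entered from some $A'$ or $B'$, whose price is at least $1-a\ge1/2\ge\gamma$.

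**Step 3: A flow of zero excess fills all priced links.**

In block $i$, put $z_{k+1}=0$ and

$$z_j=w_j+2\,\mathrm{sign}(x_{i,j})\,(z_{j+1}+1)\qquad(j=k,\dots,1). \tag{3}$$

Downward induction gives $0\le z_j\le2w_j$, because

$$2(z_{j+1}+1)\le4w_{j+1}+2<w_j. \tag{4}$$

The *cheap pair* of a stage is $A,A'$ if $x<0$, and $B,B'$ if $x>0$. Its price is $2-2|x|$. Send the following amounts.

- In each stage with $j<k$, send $z_{j+1}$ units of $C_1$ through the cheap pair and the next $X$.
- In each stage, send one unit of $C_1$ through the cheap pair, the $F$-gate that follows it, and $Z$.
- In stage $(i,1)$, send $z_1/2$ units of $C_i$ through $A,A'$ to $t_i$.
- Send one unit of $C_0$ on $p(\xi)$.

All these tunnels have zero excess. They exactly fill $Z$, $E$ and both $F$-gates of every stage.

Now consider the other five gates of stage $(i,j)$. By (4), the load is at most $2w_j$ on $X$, at most $3w_j/2$ on each of $A,A'$, and at most $w_j/2$ on each of $B,B'$. No gate is overloaded.

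Apart from the $z_{j+1}+1$ units through the cheap pair, the gates $X,A,A'$ carry total load $z_j$. This load is on $X$ if $j\ge2$, and is shared by $A,A'$ if $j=1$. By (3), the total load on $X,A,A'$ therefore exceeds that on $B,B'$ by

$$z_j-2\,\mathrm{sign}(x_{i,j})(z_{j+1}+1)=w_j .$$

The total capacities of the two groups, $6w_j$ and $5w_j$, differ by the same amount. So the two groups have equal total residual capacity. Since W1 joins every gate of the first group to every gate of the second, we can fill both groups with tunnels of $C_0$ that use one gate from each. These tunnels have price 2, and hence zero excess.

**Step 4: The value.**

By Lemma 2,

$$h(d)=\sum_{i,j}\big(11w_j+w_jx_{i,j}+2|x_{i,j}|\big)+m(1-a)+2\le\sum_{i,j}(11.5\,w_j+2)+2 .$$

This is at most $11.5(n-1)\sum_{j=1}^k4^j\le16(n-1)4^k$. ∎

Next, we show that many long tunnels are forced with a margin that is not too small.

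*Lemma 4:* Let $\Pi$ be the set of tunnels $p(\xi)$ over all $\xi$ with $\gamma\ge1/(24m)$. Then $|\Pi|\ge\frac12\,2^{(k-2)(n-1)}$.

*Proof:* Let $\Lambda(u)=2|u|-1$, so that $x_{i,j}=a\Lambda^{j-1}(\xi_i)$. If $u$ is uniform on $[-1,1]$, then $\Lambda(u)$ is uniform on $[-1,1]$ and independent of the sign of $u$. Hence all iterates are uniform, and their signs are independent fair bits.

Choose the $\xi_i$ independently and uniformly from $[1/2,1]$. The density of each is at most four times that of $u$. Therefore each sign pattern of the $m$ numbers $x_{i,j}$ has probability at most $(4\cdot2^{-k})^{n-1}$. Also, for each stage,

$$\Pr\big[\,|\Lambda^{j-1}(\xi_i)|<1/(8m)\,\big]\le1/(2m).$$

With probability at least $1/2$, none of these $m$ events occurs, and then $\gamma\ge a/(8m)\ge1/(24m)$. At least $\frac12\,2^{(k-2)(n-1)}$ sign patterns are needed to cover this probability. Distinct patterns give distinct tunnels. ∎

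### E. Lower Bounds

*Theorem 2:* For every $n\ge2$ there are constants $c_n,\bar\epsilon_n>0$ such that the following holds. Let $0<\epsilon\le\bar\epsilon_n$, $L=\log_2(1/\epsilon)$ and $M\ge18nL$. There is a directed acyclic network with $n$ commodities, at most $M$ links and integer capacities at most $1/\epsilon$, in which every $\epsilon$-adequate set has at least

$$c_n\,M\,\epsilon^{-(n-1)/2}\,L^{-(n+1)/2}$$

tunnels. The same bound holds if the guarantee is required only for linear utilities.

*Proof:* Define

$$\epsilon_k=\frac1{768(n-1)^2\,k\,4^k},$$

and let $\bar\epsilon_n=\epsilon_3$. Take the largest $k\ge3$ with $\epsilon_k\ge\epsilon$. Then $k\le L/2$. Since $\epsilon_{k+1}<\epsilon$ and $k+1\le L$,

$$4^k>\frac1{3072(n-1)^2L\,\epsilon}. \tag{5}$$

Let $q=\lfloor M/(36m)\rfloor$. Since $36m\le18nL\le M$, we have $q\ge1$ and $q\ge M/(36nL)$. Take $q$ copies of $G(n,k)$ that share only their terminals. The result is acyclic and has at most $M$ links. Its largest capacity is the total gate capacity of one copy, which is at most $16(n-1)4^k\le1/\epsilon$.

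No link enters a source or leaves a sink, so each tunnel lies in one copy. Hence both $h$ and $h_T$ are sums over the copies.

Suppose that $|T|<q|\Pi|/2$. Then some $p\in\Pi$ is missing from $T$ in more than $q/2$ copies. Choose $\xi$ with $p(\xi)=p$ and $\gamma\ge1/(24m)$, and let $d$ be given by (2). Lemmas 2 and 3 give

$$h(d)-h_T(d)\ge\frac q{48m},\qquad h(d)\le16q(n-1)4^k .$$

Thus $h_T(d)\le(1-\epsilon_k)h(d)<h(d)/(1+\epsilon)$. By Lemma 1, $T$ fails for some linear utilities.

Consequently, every $\epsilon$-adequate set has at least $q|\Pi|/2\ge\frac q4\,2^{(k-2)(n-1)}$ tunnels. Substituting (5) and the bound on $q$ proves the theorem. ∎

*Theorem 3:* For every $k\ge3$, there are networks of both of the following kinds, with integer capacities $2^{O(k)}$, in which every $0$-adequate set has at least $2^{k-3}$ tunnels:

- (a) a directed acyclic network with two commodities and at most $36k$ links;
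- (b) an undirected network with seven commodities on six terminals and at most $70k$ links.

*Proof:* For (a), take $G(2,k)$. By Lemmas 1–3, a $0$-adequate set must contain all of $\Pi$. Lemma 4 gives $|\Pi|\ge2^{k-3}$.

For (b), we add five commodities whose traffic makes it expensive to cross a link backwards. The appendix gives the proof. ∎

Part (a) uses the fewest commodities possible, since one commodity needs at most $M$ tunnels. Part (b) cannot hold with two commodities. By Hu's theorem [10], an undirected two-commodity region is described by upper bounds on $r_0$, $r_1$ and $r_0+r_1$. It has at most two maximal vertices, so $2(M+2)$ tunnels suffice.

## VI. Application to Statistical Traffic Engineering

In the application of [5], $\phi_i$ is the cumulative distribution function of the demand of $C_i$. The utility is then the *acceptance probability*, the chance that the allocated bandwidth covers the demand. Such utilities need not be concave, and a small loss of bandwidth can cause a large loss of utility.

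*Corollary 1:* Let $\epsilon\ge0$ and $0<\delta<1/2$. Suppose that traffic is restricted to $T$, and that all capacities are multiplied by $1+\epsilon$ in compensation.

- (a) If $T$ is $\epsilon$-adequate, it carries the optimal allocation of the original network for all utility functions.
- (b) Otherwise, there are demand distributions for which the original optimum gives every commodity acceptance probability at least $1-\delta$, while every allocation on $T$ leaves some commodity below $\delta$.

*Proof:* The allocations now available form $(1+\epsilon)P_T$, so (a) follows from Lemma 1.

For (b), the set $(1+\epsilon)P_T$ is closed and does not contain $P$. Hence there are $r\in P$ with positive coordinates and $0<\lambda<1$ such that $\lambda r\notin(1+\epsilon)P_T$. For large $U$, let $\phi_i$ be the piecewise linear distribution function through

$$(0,0),\quad(\lambda r_i,\delta),\quad(r_i,1-\delta),\quad(U,1).$$

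The allocation $r$ shows that $\mu\ge1-\delta$. By down-closedness, every point of $(1+\epsilon)P_T$ has some coordinate $i$ below $\lambda r_i$. ∎

For example, fix any set of fewer than $2^{k-3}$ tunnels in the two-commodity network $G(2,k)$. For some sharply concentrated demands, joint routing and allocation gives both commodities acceptance probability at least 99%. Every allocation on the fixed tunnels leaves one of them below 1%. This is a worst-case statement, and we make no claim about measured backbone traffic.

## VII. Conclusion

We studied how closely preselected tunnels can approach optimal multi-path utility max-min allocation. For a fixed number $n$ of commodities in directed networks, and concave utilities, the worst-case number of tunnels needed to preserve the minimum utility within $1+\epsilon$ is $M\epsilon^{-(n-1)/2}$, up to powers of $\log(1/\epsilon)$. This holds for small $\epsilon$ and $M\ge18n\log_2(1/\epsilon)$. Exact optimality can need exponentially many tunnels with two commodities.

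We leave open the logarithmic gap, the case of unit capacities, and the exponent for undirected networks. In particular, we do not know whether three to six undirected commodities can force exponentially many tunnels.

## Appendix

*Proof of Theorem 3(b):* Start with $G=G(2,k)$, which has $14k+8$ nodes. Let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the total capacities leaving and entering node $v$.

Forget the directions and add two nodes $\alpha$ and $\omega$. For each old node $v$, add a link $\alpha v$ of capacity $\mathrm{out}(v)$ and a link $v\omega$ of capacity $\mathrm{in}(v)$, omitting links of capacity zero. There are at most $36k+2(14k+8)\le70k$ links. Keep $C_0$ and $C_1$, and add the five commodities

$$(\alpha,\omega),\quad(\alpha,s_0),\quad(\alpha,s_1),\quad(t_0,\omega),\quad(t_1,\omega).$$

Give the nodes distinct even integer heights $H$ that increase along every link of $G$, with $\alpha$ lowest and $\omega$ highest.

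Fix $\xi$ with $\gamma>0$, and take $y$ and $d$ from Section V-D. Extend both by zero to the new links and commodities. Define new prices and weights by

$$y'(uv)=|H(v)-H(u)|+y(uv),\qquad d'_{(s,t)}=H(t)-H(s)+d_{(s,t)}.$$

If a tunnel of $(s,t)$ descends by a total height $D$, its new excess is

$$2D+y(\text{tunnel})-d_{(s,t)}.$$

We check the conditions of Lemma 2 for $p(\xi)$, $E$ and $\gamma$. A tunnel with a descending step has $D\ge2$, so its excess is at least $4-3\ge\gamma$. An ascending tunnel of $C_0$ or $C_1$ avoids $\alpha$ and $\omega$. It is therefore a tunnel of $G$, with the same excess as before. An ascending tunnel of a new commodity has excess equal to its $y$-price. This is nonnegative, and it is at least 2 if the tunnel uses $E$. Thus conditions 1 and 2 hold.

For condition 3, begin with the flow of Lemma 3. If an old link from $u$ to $v$ has unused capacity, then $y(uv)=0$. Fill it with commodity $(\alpha,\omega)$ along the path $\alpha,u,v,\omega$.

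After this, the residual capacity of $\alpha v$ equals the original flow leaving $v$. The residual capacity of $v\omega$ equals the original flow entering $v$. At a nonterminal these are equal, and we fill both along $\alpha,v,\omega$. The remaining links $\alpha s_i$ and $t_i\omega$ are filled by their own commodities. All links are now full, and every tunnel used has zero excess.

By Lemmas 1 and 2, every $0$-adequate set contains $p(\xi)$. It therefore contains $\Pi$, and Lemma 4 completes the proof. ∎
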